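# The Clique Limit of Multi-Version Coding with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erasure-coded key-value stores pay for concurrent writes with extra storage. We study how much of this price is removed when each server learns which versions its neighbors in a directed graph have received. Costs are per server, as a fraction of the size of a large object. Let $c$ be the guaranteed overlap of a read quorum and a write quorum among $n$ servers, and let $r=n-c$. Let $\omega_t$ be the smallest clique number left after deleting $t$ servers, where a clique is a set of servers that all observe one another. We prove that, as the number of versions grows, the optimal cost is at least $1/\omega_r$ on every graph, even for nonlinear codes that mix versions. The bound is exact on every graph when a read contacts all servers. For arbitrary quorums, a cost of $4(1+1/\epsilon)^2/\omega_{\lfloor(1+\epsilon)r\rfloor}$ is achievable whenever $(1+\epsilon)r<n$. For any finite number $\nu$ of versions, we prove that the cost is at least $\nu/(c+(\nu-1)d)$ if each server is observed by at most $d$ servers, including itself. Disjoint cliques attain this bound within a constant factor when $d\le c$ and $c=\Omega(n)$. We apply the results to rings, random graphs and a published data center topology.

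## I. Introduction

A distributed key-value store spreads each object over many servers, and a read must return the last completed write or a later one. Erasure coding lets each server keep only a small fraction of the object. Updates, however, reach the servers at different times. A server that discards an old fragment too early may leave a reader with too few fragments of any single version.

Protocols handle this difficulty in two ways. Some keep fragments of several versions, so that their storage grows with the number of concurrent writes [3]. Such growth is unavoidable for broad classes of algorithms [4], [5]. Others use system-wide broadcast among the servers and keep one fragment per server [6], [7].

Ali, Cadambe, Llorca and Tulino [1] asked what can be gained between these extremes. They added a *side information graph* to the multi-version coding model of Wang and Cadambe [2], so that each server learns which versions its neighbors have received. Their constructions give savings on dense graphs with few versions, and their converses concern two versions. This left open a basic question: which topologies keep the storage cost low however many writes are concurrent?

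In this paper we show that the answer lies in the cliques of the graph. With sufficiently many versions, no code does better than an erasure code whose dimension is the size of a clique that survives the absent servers. Conversely, cliques of a given size that survive slightly more absences yield that cost up to a constant factor. Density alone is therefore of little use. On a balanced complete bipartite graph every server observes half of the system, yet the limiting cost is at least half that of replication. We also determine the order of the best trade-off between storage, concurrency and gossip fan-out, for quorums that overlap in a constant fraction of the servers.

## II. Background and Summary of Contributions

### A. Multi-Version Coding

A system of $n$ servers stores $\nu$ ordered versions of an object, and each server receives an arbitrary subset of them. A version is complete once $c_W$ servers have received it. A reader contacts any $c_R$ servers and must recover the latest complete version or a later one. Put $c=c_W+c_R-n$ and $r=n-c$.

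With complete side information the optimal normalized cost is $1/c$. Without side information it is at least $\nu/(c+\nu-1)$, as shown in [2] for $n\ge c+\nu-1$, and this value is achievable when $\nu$ divides $c-1$.

### B. Side Information

The authors of [1] define a graph parameter $\overline m$, the largest number of servers that can mistake an incomplete version for a complete one. They achieve cost $(c+\overline m)/c^2$ for $\nu=2$, and cost $1/(c-(\nu-1)\overline m)$ as long as the denominator is positive. Their lower bounds are for $\nu=2$ and never exceed $3/(2c)$. We know of no earlier converse for partial side information that grows with $\nu$.

### C. Contributions

Let $\alpha_\nu(\mathcal G)$ denote the optimal normalized cost on the graph $\mathcal G$, and let $\alpha_\infty(\mathcal G)$ be its limit as $\nu\to\infty$.

1. **Unbounded concurrency (Theorems 5 and 6).** For every directed graph, all quorum sizes and every $r\le t<n$,
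$$\frac1{\omega_r(\mathcal G)}\le\alpha_\infty(\mathcal G)\le\frac{4}{\omega_t(\mathcal G)}\Big(1-\frac r{t+1}\Big)^{-2}.$$
The left inequality is an equality for every graph when $c_R=n$, and in several other cases. We do not determine the exact value for every graph when $c_R<n$.

2. **Bounded fan-out (Theorem 7 and Corollary 1).** If each server is observed by at most $d$ servers, including itself, then $\alpha_\nu\ge\nu/(c+(\nu-1)d)$ for all $\nu$. For $d\le c$, disjoint cliques come within a factor $64(n/c)^2$ of this bound.

3. **The approach to the limit (Theorem 4 and Remark 2).** On symmetric graphs, $(c+1)^{O(\omega_r^2)}$ versions suffice to force half of the clique bound. The exponent must grow at least linearly with $\omega_r$. We show this by constructing codes on complete multipartite graphs whose cost grows as a small power of $\nu$.

These results concern the coding model of [1], and not arbitrary message-passing protocols.

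Several of our tools have precedents. The clique converse couples many copies of the system, in the spirit of the copy argument of Zhang and Yeung [8]. The copies are related by an action of a graph product of cyclic groups [9]. The fan-out converse extends the adjacent-state arguments of [2], [4] by means of Sperner's lemma, which plays a similar role for set agreement [10]. The multipartite code uses a random disperser [11] and an idea from hat guessing [12], [13]: the failure of some players leaves few possibilities for another player's hat.

### Organization of the paper

Section III gives the model, Section IV the constructions, and Section V the lower bounds. Section VI contains examples and Section VII concludes. The converses are proved in the appendices.

## III. System Model

We write $[m]=\{1,\dots,m\}$ and take logarithms to base 2. The set of servers is $\mathcal N=[n]$. The side information graph $\mathcal G$ is a directed graph on $\mathcal N$ with all self-loops. Server $i$ *observes* the servers in its out-neighborhood $\mathcal H_i$. The graph is *symmetric* if observation is always mutual. Its *fan-out* is $\max_j|\{i:j\in\mathcal H_i\}|$.

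Version $u\in[\nu]$ carries a message $W_u\in[2^K]$, and larger indices are later. A *state* $\mathbf S$ specifies the set $\mathbf S(i)\subseteq[\nu]$ received by each server $i$. The *view* of server $i$ is $(\mathbf S(j))_{j\in\mathcal H_i}$. A version is *complete* if at least $c_W$ servers have received it, and $L_{\mathbf S}$ denotes the latest complete version. We put
$$f_W=n-c_W,\qquad f_R=n-c_R,\qquad r=f_W+f_R,$$
and assume that $c=n-r\ge1$.

**Definition 1 (Multi-version code with side information [1]).** In a $(\mathcal G,c_W,c_R,\nu,2^K,q)$ code, server $i$ stores a symbol $X_i\in[q]$. This symbol is an arbitrary function of its view and of the messages $(W_u)_{u\in\mathbf S(i)}$. For every state $\mathbf S$ with a complete version and every set $\mathcal R$ of $c_R$ servers, a decoder $\psi_{\mathbf S}^{\mathcal R}$ maps $(X_i)_{i\in\mathcal R}$ to $W_u$ for some $u\ge L_{\mathbf S}$. This must hold for all values of the messages, and $u$ may depend on those values.

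**Definition 2 (Storage cost).** For fixed $c_W$ and $c_R$, let $q_{\min}(\nu,K)$ be the smallest $q$ for which a code exists. Define
$$\alpha_\nu(\mathcal G)=\liminf_{K\to\infty}\frac{\log q_{\min}(\nu,K)}K,\qquad \alpha_\infty(\mathcal G)=\lim_{\nu\to\infty}\alpha_\nu(\mathcal G).$$

A code for $\nu+1$ versions gives a code for $\nu$ versions with the same $K$ and $q$: deliver version $\nu+1$ to nobody and set $W_{\nu+1}=W_\nu$. Hence $\alpha_\nu$ is nondecreasing in $\nu$. Replication gives $\alpha_\nu\le1$, so the limit exists.

## IV. Coding with Side Information

Servers that all observe one another have the same information about their group. They can therefore select a common version without further communication. We first define the graph parameter that measures the supply of such groups, and then give the constructions.

Every construction encodes each version separately with an $(n,k)$ Reed–Solomon code, for a specified dimension $k$. A server that *keeps* a version stores its own coordinate of that codeword if it has received the version, and stores nothing for it otherwise. Each kept version costs $1/k$ as $K\to\infty$, and any $k$ coordinates determine the message.

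### A. The Resilient Clique Number of a Graph

**Definition 3 (Resilient clique number).** A *clique* is a set $Q\subseteq\mathcal N$ with $Q\subseteq\mathcal H_i$ for all $i\in Q$. Let $\omega(\mathcal G)$ be the largest size of a clique. For $0\le t<n$, define
$$\omega_t(\mathcal G)=\min_{|\mathcal C|=n-t}\omega(\mathcal G[\mathcal C]),$$
where $\mathcal G[\mathcal C]$ is the subgraph induced by $\mathcal C$.

**Lemma 1.** Let $k=\omega_t(\mathcal G)$. Then $\mathcal G$ contains $m$ disjoint cliques of size $k$ for some $m$ with $mk\ge t+1$.

*Proof.* Select disjoint cliques of size $k$ one at a time. While at most $t$ servers are covered, the remaining servers contain another such clique. ∎

### B. Code Constructions from Cliques

**Construction 1.** Let $k=\omega_r(\mathcal G)$ and use dimension $k$. Server $i$ keeps the latest version that has been received by all members of some clique of size $k$ containing $i$, if there is such a version.

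**Theorem 1.** If $c_R=n$, Construction 1 is a multi-version code of cost $1/\omega_r(\mathcal G)$ for every $\nu$.

*Proof.* A clique containing $i$ lies in $\mathcal H_i$, so the rule uses only the view of $i$. At least $c_W=n-r$ servers have received $L_{\mathbf S}$, and they contain a clique of size $k$. Let $u$ be the latest version received by all members of some clique $Q$ of size $k$. Then $u\ge L_{\mathbf S}$ and every member of $Q$ keeps $u$. The reader obtains all $k$ of their symbols. ∎

When the reader may miss some servers, we use disjoint cliques.

**Construction 2.** Fix $m$ disjoint cliques of size $k$. Fix integers $a,b\ge0$ with $a+b<k$ and
$$m'=m-\Big\lfloor\frac{f_W}{a+1}\Big\rfloor-\Big\lfloor\frac{f_R}{b+1}\Big\rfloor\ge1 .$$
Use dimension $(k-a-b)\lceil m'/\nu\rceil$. The members of each clique keep the latest version that is missing from at most $a$ of them, if there is one.

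**Theorem 2.** Construction 2 is a multi-version code of cost
$$\frac1{(k-a-b)\lceil m'/\nu\rceil}\le\frac1{k-a-b}.$$

*Proof.* At most $\lfloor f_W/(a+1)\rfloor$ cliques have more than $a$ members lacking $L_{\mathbf S}$. At most $\lfloor f_R/(b+1)\rfloor$ cliques have more than $b$ members outside $\mathcal R$. At least $m'$ cliques remain. Each of them selects a version no earlier than $L_{\mathbf S}$ and gives the reader at least $k-a-b$ symbols of it. At least $\lceil m'/\nu\rceil$ of them select the same version. ∎

The next construction uses several thresholds at once. It requires only that the cliques cover more than $r$ servers.

**Construction 3.** Fix $m$ disjoint cliques of size $k$ with $mk>r$. Put $g=k-\lfloor r/m\rfloor$ and $s=\lceil g/2\rceil$, and use dimension $s$. For each $l=1,\dots,\lfloor k/s\rfloor$, the members of a clique keep the latest version that is missing from fewer than $ls$ of them, if there is one.

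**Theorem 3.** For every $\nu$, Construction 3 is a multi-version code of cost at most
$$\frac4k\Big(1-\frac r{mk}\Big)^{-2}.$$

*Proof.* For a clique, let $a$ count its members lacking $L_{\mathbf S}$ and let $b$ count its members outside $\mathcal R$. The sum of $a+b$ over the cliques is at most $r$. Hence some clique has $a+b\le\lfloor r/m\rfloor=k-g$.

For this clique take $l=\lfloor a/s\rfloor+1$, so that $a<ls\le a+s\le k$. The version selected at level $l$ is no earlier than $L_{\mathbf S}$. The number of its symbols available to the reader is at least
$$k-(a+s-1)-b\ge g-s+1\ge s .$$
The cost is at most $k/s^2\le4k/g^2$, and $g\ge k-r/m$. ∎

### C. A Construction for Complete Multipartite Graphs

For a limited number of versions, a code can do much better than the cliques suggest. The construction rests on a guessing game.

**Lemma 2.** Let $p\ge1$, $\beta\ge2$ and $1\le M\le\beta^p$ be integers. Players $0,\dots,p$ are assigned sets $D_0,\dots,D_p\subseteq[M]$, each of size at least $M/(2\beta)$. Each player sees all sets except its own. There is a deterministic strategy in which each player names $O_p(\beta^2\log\beta)$ elements of $[M]$, and some player always names an element of its own set.

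*Proof.* Let $\Gamma=[\beta^{p+1}]$. Let $\Sigma$ be the disjoint union of the set of words $\Gamma^p$ and the family of subsets of $\Gamma$ with at most $\beta$ elements. Put
$$\ell=\lfloor2\beta\ln(2|\Sigma|)\rfloor+1=O_p(\beta^2\log\beta).$$
Attach to each member of $\Sigma$ an independent list of $\ell$ independent uniform elements of $[M]$. The probability that some set of size at least $M/(2\beta)$ is missed by $M$ of these lists is at most
$$2^M|\Sigma|^Me^{-M\ell/(2\beta)}<1 .$$
Fix lists for which this does not occur. Let $B_j\subseteq\Sigma$ consist of the members whose lists miss $D_j$, so that $|B_j|<\beta^p$. Each player will choose a member of $\Sigma$ and name its list. It suffices that some player $j$ chooses outside $B_j$.

For $j\in[p]$, let $y_j$ be the smallest element of $\Gamma$ lying in none of the subsets that belong to $B_j$. It exists because those subsets cover fewer than $\beta^{p+1}$ elements. Player 0 chooses the word $(y_1,\dots,y_p)$. Player $j\in[p]$ computes
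$$E_j=\{y\in\Gamma:\text{ at least }\beta^{p-j}\text{ words in }B_0\text{ begin with }(y_1,\dots,y_{j-1},y)\},$$
which depends only on $B_0,\dots,B_{j-1}$. It chooses $E_j$ if $|E_j|\le\beta$, and the empty set otherwise.

Suppose that every player $j\in[p]$ chooses inside $B_j$. We show by induction that fewer than $\beta^{p-j}$ words in $B_0$ begin with $(y_1,\dots,y_j)$. This holds for $j=0$. If it holds for $j-1$, then $|E_j|<\beta$. Thus $E_j\in B_j$, and hence $y_j\notin E_j$, which is the claim for $j$. For $j=p$, the claim says that player 0 chooses outside $B_0$. ∎

Let $\mathcal G$ have $2p$ parts $V_1,\dots,V_{2p}$, each of size $m>r$. Each server observes itself and all servers in the other parts.

**Construction 4.** Use dimension $m-r$. Let $\beta\ge2$ be the smallest power of two with $\beta^p\ge\nu$. Let $P_j$ be the set of versions missing from at most $f_W$ servers of $V_j$. Put $P_T=\bigcap_{j\in T}P_j$, with $P_\emptyset=[\nu]$.

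One game is played for each $T\subseteq[2p]$ with $|T|\le p-1$ and each $M\in\{1,2,4,\dots,\beta^p\}$. Its players are the first $p+1$ parts outside $T$. Number the versions in $P_T$ as $1,2,\dots$, starting from the latest. Let $D_j$ consist of the numbers of the $\lceil M/(2\beta)\rceil$ latest versions in $P_T\cap P_j$. Call $D_j$ *admissible* if that many versions exist and $D_j\subseteq[M]$.

The servers of a playing part know $P_T$ and the sets of the other players. If those sets are all admissible, they apply Lemma 2 and keep every version whose number their part names.

**Theorem 4.** Construction 4 is a multi-version code of cost
$$O_p\!\left(\frac{\nu^{2/p}\log^2(2\nu)}{m-r}\right).$$

*Proof.* Let $U_T=\{u\in P_T:u\ge L_{\mathbf S}\}$. This set contains $L_{\mathbf S}$ for every $T$. Start with $T=\emptyset$, and add an index $j$ whenever $|U_T\cap P_j|<|U_T|/\beta$. After $p$ additions we would have $|U_T|<\nu/\beta^p\le1$. The process therefore stops with $|T|\le p-1$ and with $|U_T\cap P_j|\ge|U_T|/\beta$ for all $j$.

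Take the power of two $M$ with $|U_T|\le M<2|U_T|$. Then $M\le\beta^p$ and $|U_T\cap P_j|\ge\lceil M/(2\beta)\rceil$ for all $j$. The versions in $U_T$ carry the numbers $1,\dots,|U_T|$. Hence, in the game for $(T,M)$, every $D_j$ is admissible and refers only to versions in $U_T\cap P_j$.

By Lemma 2, some part $V_j$ keeps a version $u\ge L_{\mathbf S}$ with $u\in P_j$. The reader obtains at least $m-f_W-f_R=m-r$ of its symbols. The cost bound follows because there are at most $4^p(p\log\beta+1)$ games and $\beta\le2\nu^{1/p}$. ∎

## V. Lower Bounds on the Storage Cost

Both converses begin by restricting attention to $c$ servers.

**Lemma 3.** Fix a code and a set $\mathcal C$ of $c$ servers. The states of the other servers can be fixed so that the following holds. Whenever some version is received by all of $\mathcal C$, there is a decoder that uses only the state and $(X_i)_{i\in\mathcal C}$, and outputs the message of a version received by at least one server of $\mathcal C$.

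*Proof.* Give every version to $f_R$ of the other servers, and exclude these servers from $\mathcal R$. Give no version to the remaining $f_W$ servers, whose symbols are then determined by the state. A version $v$ received by all of $\mathcal C$ is complete, since $c+f_R=c_W$.

Now replace by $W_v$ every message that no server of $\mathcal C$ has received. The symbols in $\mathcal R$, and hence the output, are unchanged. The output equals one of the modified messages, and each of these is a message received in $\mathcal C$. ∎

### A. Lower Bound for General Topology

Fix a set $\mathcal C$ of $c$ servers. Call two distinct servers *linked* if at least one of them observes the other. Let $\Delta$ be the family of subsets of $\mathcal C$ whose members are pairwise linked, including the empty set. Put
$$\kappa=|\Delta|,\qquad\lambda=\max_{T\in\Delta}|T| .$$
For a symmetric graph, $\Delta$ is the family of cliques of $\mathcal G[\mathcal C]$.

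**Theorem 5.** Let $N\ge2$ be an integer. Every $(\mathcal G,c_W,c_R,\nu,2^K,q)$ code with $\nu\ge\kappa N^\lambda$ satisfies
$$\log q\ \ge\ \frac{K-\log(e\kappa N^\lambda)}{\omega(\mathcal G[\mathcal C])+\lambda\kappa/N}.$$

The proof is in Appendix A, and its idea is as follows. Begin with one version received by all of $\mathcal C$. To hide it from server $i$, add many decoy versions that are delivered only inside $\mathcal H_i$. The decoder might return a decoy, so the decoys need decoys of their own, delivered inside $\mathcal H_i\cap\mathcal H_j$, and so on. In the end, the holders of a version from whom it has not been hidden form a clique.

A confused server could still contribute by mixing versions, with the interference cancelled by other servers. To exclude this, we run one copy of the system for every assignment of version numbers. We couple the messages so that a confused server stores the same symbol in $N$ copies, while the decoders of different copies recover distinct message variables. Such a server then contributes only $1/N$ of a symbol per copy.

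Combining this converse with Section IV gives our main result.

**Theorem 6.** For every directed graph $\mathcal G$ and all quorum sizes with $c\ge1$,
$$\alpha_\infty(\mathcal G)\ge\frac1{\omega_r(\mathcal G)}.\tag{1}$$
Equality holds in each of the following cases:

(a) $c_R=n$;

(b) $\mathcal G$ contains $r+1$ disjoint cliques of size $\omega_r(\mathcal G)$;

(c) $\mathcal G$ contains a clique of size $\omega_r(\mathcal G)+r$.

Moreover, for every graph,
$$\alpha_\infty(\mathcal G)\le\frac4{\omega_t(\mathcal G)}\Big(1-\frac r{t+1}\Big)^{-2}\qquad\text{for } r\le t<n,\tag{2}$$
$$\alpha_\infty(\mathcal G)\le\frac1{\omega_t(\mathcal G)}\Big(1-\frac{2r}{t+1}\Big)^{-1}\qquad\text{for } 2r\le t<n.\tag{3}$$

*Proof.* For (1), apply Theorem 5 to a set $\mathcal C$ attaining $\omega_r(\mathcal G)$. Let $K\to\infty$ and then $N\to\infty$.

Case (a) follows from Theorem 1. Case (b) follows from Theorem 2 with $m=r+1$ and $a=b=0$. Case (c) follows from Theorem 2 with $m=1$, $a=f_W$ and $b=f_R$.

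For (2) and (3), take the cliques of Lemma 1, so that $k=\omega_t(\mathcal G)$ and $mk\ge t+1$. Theorem 3 gives (2). For (3), use Theorem 2 with $a=b=\lfloor r/m\rfloor$. Then $m'\ge m-r/(a+1)>0$ and $k-a-b\ge k(1-2r/(t+1))>0$. ∎

**Remark 1.** The proof of Theorem 5 never uses the order of the versions. Thus (1) holds even if the reader may return any version at all.

**Remark 2.** Let $\mathcal G$ be symmetric, let $\omega=\omega_r(\mathcal G)$, and let $0<\epsilon\le1$. For a minimizing set $\mathcal C$ we have $\lambda=\omega$ and $\kappa\le(c+1)^\omega$. Taking $N=\lceil\kappa/\epsilon\rceil$ gives
$$\alpha_\nu(\mathcal G)\ge\frac1{(1+\epsilon)\omega}\qquad\text{for }\nu\ge(2/\epsilon)^\omega(c+1)^{\omega(\omega+1)} .$$
The exponent of $c$ has to grow with $\omega$. The graph of Theorem 4 has $\omega=2p$, and $\alpha_\infty=1/\omega$ by case (b). Yet for fixed $p$, $r\le m/2$ and $\nu\le c^{\omega/5}$, its cost tends to zero as $m\to\infty$.

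### B. Lower Bound for Topologies of Bounded Fan-Out

The next bound holds for every number of versions.

**Theorem 7.** If $\mathcal G$ has fan-out at most $d$, then every $(\mathcal G,c_W,c_R,\nu,2^K,q)$ code satisfies
$$\log q\ \ge\ \frac{\nu\,\big(K-\log(c\nu^2)\big)}{c+(\nu-1)d}.$$

The proof is in Appendix B. Sperner's lemma yields a sequence of $\nu$ states from which all $\nu$ messages are decoded, such that consecutive states differ in one delivery. Each delivery changes at most $d$ stored symbols.

For $d=1$, Theorem 7 has the leading term of the bound in [2]. Keeping every version with dimension $c$ costs $\nu/c$. Hence side information does not change the leading term of the cost whenever $\nu d=o(c)$.

**Corollary 1.** Let $1\le d\le c$, and let $\alpha_{\nu,d}$ be the minimum of $\alpha_\nu(\mathcal G)$ over graphs of fan-out at most $d$. Then
$$\frac{\nu}{c+(\nu-1)d}\le\alpha_{\nu,d}\le64\Big(\frac nc\Big)^2\frac{\nu}{c+(\nu-1)d}.$$
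The upper bound holds on every graph containing $\lfloor n/k\rfloor$ disjoint cliques of size $k=\lceil d/2\rceil$. If $r<d$ and $n=md$ with $m\equiv1\pmod\nu$, the factor $64(n/c)^2$ in the bound on $\alpha_{\nu,d}$ can be replaced by $d/(d-r)$.

*Proof.* The lower bound is Theorem 7. The cliques of size $k$ cover at least $n-k+1\ge r+c/2$ servers. By Theorem 3, the cost is therefore at most $(4/k)(2n/c)^2\le32(n/c)^2/d$. It is also at most $\nu/c$. The upper bound now follows from
$$\min\{\nu/c,\,1/d\}\le\frac{2\nu}{c+\nu d}.$$
For the last statement, apply Theorem 2 to a union of $m$ disjoint cliques of size $d$, with $a=f_W$ and $b=f_R$. The dimension is $(d-r)(m+\nu-1)/\nu$. ∎

## VI. Examples

### A. Standard Topologies

**Example 1 (Multi-hop ring).** Suppose that each server observes the servers within $h$ hops on a ring, as in [1], and let $2h+1\le c$. The fan-out is $2h+1$, and any $h+1$ consecutive servers form a clique. If $c=\Omega(n)$, Theorem 7 and Corollary 1 give
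$$\alpha_\nu=\Theta\!\left(\frac{\nu}{c+(\nu-1)(2h+1)}\right),$$
uniformly in $\nu$ and $h$. For $\nu=2$ and $h=o(c)$, the cost is $(2-o(1))/c$, whereas the converse of [1] gives about $3/(2c)$.

For $n\ge2h+2$ the clique number is $h+1$. Indeed, a clique containing server 0 lies in $\{-h,\dots,h\}$ and contains at most one server from each pair $\{j-h-1,j\}$ with $j\in[h]$. If also $n\ge(r+1)(h+1)$, Theorem 6(b) gives $\alpha_\infty=1/(h+1)$.

**Example 2 (One-way and bipartite topologies).** If no two servers observe each other, then $\alpha_\infty=1$, even when every pair is linked in one direction.

Now let $\mathcal G$ be symmetric and bipartite, apart from its loops. If it has a vertex cover of size at most $r$, then $\alpha_\infty=1$ by (1). Otherwise König's theorem provides $r+1$ disjoint edges, and Theorem 6(b) gives $\alpha_\infty=1/2$.

**Example 3 (Vertex-transitive topologies).** Let $\mathcal G$ be vertex-transitive and let $2r<n$. Averaging a maximum clique over all automorphisms shows that $\omega_t(\mathcal G)\ge(1-t/n)\,\omega(\mathcal G)$. Using (1), and (3) with $t=\lfloor\sqrt{2rn}\rfloor$, we obtain
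$$\frac1{\omega(\mathcal G)}\le\alpha_\infty(\mathcal G)\le\frac1{\omega(\mathcal G)}\big(1-\sqrt{2r/n}\big)^{-2}.$$

**Example 4 (Random topology).** Let each pair of servers observe each other independently with a fixed probability $\rho\in(0,1)$, and let $r=o(n)$. Put $w=2\log_{1/\rho}n$. With probability tending to one, the clique number is $(1+o(1))w$ [14], and the servers can be partitioned into $(1+o(1))n/w$ cliques ([15], applied to the complement graph). Hence $\omega_t=(1+o(1))w$ for $t=o(n)$. The same choice of $t$ as in Example 3 gives
$$\alpha_\infty=\frac{1+o(1)}{2\log_{1/\rho}n}.$$
Deleting a random one percent of the links of a complete graph thus raises the limiting cost from order $1/n$ to order $1/\log n$.

### B. Case Study: The Data Center Topology of [1]

The case study in [1] has 13 Amazon data centers and $c_W=c_R=11$, so that $c=9$ and $r=4$. At its latency threshold of 260 ms, the pairs that do not observe each other in both directions are
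$$\{2,6\},\quad\{2,8\},\quad\{2,9\},\quad\{4,10\}.$$
Removing centers 2 and 4 leaves a clique of size 11, so $\omega_4\ge7$. A set of nine centers containing 2, 4, 6 and 10 has clique number at most 7. Hence $\omega_4=7$, and Theorem 6(c) gives
$$\alpha_\infty=\tfrac17\approx0.143 .$$
This cost is achieved for every number of versions. The cost obtained in [1] on the same graph is $13/81\approx0.160$ for two versions.

## VII. Conclusion

We have shown that, under unbounded concurrency, the resilient clique number limits what any multi-version code can gain from side information. The limit is exact when reads contact all servers. For other quorums it is attained up to a constant factor and a proportional slack in the number of deleted servers. For quorums with linear overlap, we have also found the order of the best cost at a given fan-out, for every number of versions.

Two questions remain open. One is the exact value of $\alpha_\infty$ on an arbitrary graph when $c_R<n$. The other is the number of versions needed to approach the clique bound on symmetric graphs, where the worst-case exponent of $c$ lies between linear and quadratic in $\omega_r$.

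## Appendix A: Proof of Theorem 5

We fix the states outside $\mathcal C$ as in Lemma 3 and write $\omega=\omega(\mathcal G[\mathcal C])$.

**1) The states.** For $T\in\Delta$ define
$$A_T=\mathcal C\cap\bigcap_{i\in T}\mathcal H_i,\qquad Q_T=A_T\cap T,\qquad J_T=A_T\setminus T,$$
with $A_\emptyset=\mathcal C$. Every member of $T$ observes all of $A_T$. Therefore $Q_T$ is a clique, and $T\cup\{j\}\in\Delta$ for all $j\in A_T$. The map $(T,j)\mapsto(T\cup\{j\},j)$ is injective on pairs with $j\in J_T$. It follows that
$$|Q_T|\le\omega,\qquad\sum_{T\in\Delta}|J_T|\le\sum_{T\in\Delta}|T|\le\lambda\kappa.\tag{4}$$

A *slot* is a vector $s\in\mathbb Z_N^{\mathcal C}$ whose support $\operatorname{supp}s$ belongs to $\Delta$. Let $\mathcal D$ be the set of slots. There are $n_T=(N-1)^{|T|}$ slots with support $T$, so $|\mathcal D|\le\kappa N^\lambda$. By the observation after Definition 2, we may assume that $\nu=|\mathcal D|$.

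Let $\Omega$ be the set of bijections $\sigma:\mathcal D\to[\nu]$. In the state $\mathbf S_\sigma$, the servers of $\mathcal C$ that receive version $\sigma(s)$ are exactly those in $A_{\operatorname{supp}s}$. Version $\sigma(0)$ is received by all of $\mathcal C$, so Lemma 3 applies to every $\mathbf S_\sigma$.

**2) Changes that a server cannot see.** Let $\mathbf 1_j$ be the $j$-th unit vector. For $j\in\mathcal C$, define $g_j:\mathcal D\to\mathcal D$ by
$$g_j(s)=\begin{cases}s+\mathbf 1_j&\text{if $j$ is linked to every member of }(\operatorname{supp}s)\setminus\{j\},\\ s&\text{otherwise.}\end{cases}$$
The condition does not depend on coordinate $j$, and it holds at $s=0$. Thus $g_j$ is a permutation of order exactly $N$. If $i$ and $j$ are linked, the condition for $j$ does not depend on coordinate $i$, and conversely. Hence $g_i$ and $g_j$ commute whenever $i$ and $j$ are linked.

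We write composition as juxtaposition. Server $j$ has the same view in $\mathbf S_\sigma$ and $\mathbf S_{\sigma g_j}$. To see this, note that version $\sigma(g_j(s))$ occupies slot $g_j(s)$ in the first state and slot $s$ in the second. The supports of these slots differ at most in $j$, so
$$A_{\operatorname{supp}g_j(s)}\cap\mathcal H_j=A_{\operatorname{supp}s}\cap\mathcal H_j .$$

**3) The decoded slot.** Order the slots arbitrarily. For $\sigma\in\Omega$ and a message vector $W$, let $z(\sigma,W)$ be the first slot $z$ such that the decoder's output in $\mathbf S_\sigma$ equals $W_{\sigma(z)}$. For independent uniform $\sigma$ and $W$, put
$$\pi_T=\Pr[\operatorname{supp}z(\sigma,W)=T].$$
Then $\sum_T\pi_T=1$. We will prove that every $T$ with $\pi_T>0$ satisfies
$$\pi_TK\le\pi_T\log\frac{e\,n_T}{\pi_T}+\Big(\omega\pi_T+\frac{|J_T|}N\Big)\log q.\tag{5}$$
Fix such a set $T$ for steps 4 and 5, and write $J=J_T$.

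**4) Coupled copies.** Split each slot as $s=s'+s''$, where $s'$ is supported in $J$ and $s''$ is supported outside $J$. Define
$$g^{s'}=\prod_{j\in\operatorname{supp}s'}g_j^{\,s_j}.$$
This is well defined, since the factors commute and each $g_j$ has order $N$. Moreover $g^{s'}(s'')=s$, because every intermediate support is contained in $\operatorname{supp}s\in\Delta$.

Let $Y$ be a family of independent uniform variables $Y(\tau,z)\in[2^K]$, one for each $\tau\in\Omega$ and each slot $z$ supported outside $J$. For every $\sigma\in\Omega$, run a copy of the system in state $\mathbf S_\sigma$ with the messages
$$W^\sigma_{\sigma(s)}=Y(\sigma g^{s'},s''),\qquad s\in\mathcal D.\tag{6}$$
Let $X_i^\sigma$ be the symbol of server $i$ in copy $\sigma$. The coupling has three properties.

*(P1) Each message vector $W^\sigma$ is uniform.* The index $(\tau,z)=(\sigma g^{s'},s'')$ in (6) satisfies $\tau(z)=\sigma(s)$. Different versions in one copy therefore use different variables.

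*(P2) If $j\in J$, then $X_j^{\sigma g_j}=X_j^\sigma$.* The two views agree by step 2, so it suffices to compare the messages that $j$ receives. Let $u=\sigma g_j(s)$ be a version received by $j$ in copy $\sigma g_j$. Then $j\in A_{\operatorname{supp}s}$, so $j$ is linked to every other member of $\operatorname{supp}s$. Consequently $g_j(s)=s+\mathbf 1_j$ and $g_jg^{s'}=g^{s'+\mathbf 1_j}$. By (6),
$$W_u^{\sigma g_j}=Y(\sigma g_jg^{s'},s'')=Y(\sigma g^{s'+\mathbf 1_j},s'')=W^\sigma_{\sigma(s+\mathbf 1_j)}=W_u^\sigma .$$

*(P3) If $i\in\mathcal C\setminus A_T$, then no symbol $X_i^\sigma$ depends on a variable $Y(\tau,z)$ with $\operatorname{supp}z=T$.* Such a variable is used only in slots $s$ with $s''=z$. These slots have $\operatorname{supp}s\supseteq T$, and hence $A_{\operatorname{supp}s}\subseteq A_T$.

**5) Counting.** Put $Z_\sigma=z(\sigma,W^\sigma)$ if this slot has support $T$, and $Z_\sigma=\bot$ otherwise. Let $Z=(Z_\sigma)_{\sigma\in\Omega}$. By (P1), the expected number of entries of $Z$ other than $\bot$ is $\pi_T|\Omega|$. Subadditivity of entropy and concavity of the binary entropy function $H_b$ give
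$$H(Z)\le|\Omega|\big(H_b(\pi_T)+\pi_T\log n_T\big)\le|\Omega|\,\pi_T\log\frac{e\,n_T}{\pi_T}.\tag{7}$$

Condition on a value $Z=\zeta$ that has $m$ entries other than $\bot$. Since $T\cap J=\emptyset$, equation (6) shows that the decoder of each copy with $\zeta_\sigma\ne\bot$ outputs $Y(\sigma,\zeta_\sigma)$. Call these $m$ distinct variables the *targets*. We claim that the following data determine $Y$:

1. All variables of $Y$ other than the targets.
2. For each $j\in J$, the symbol of server $j$ in one copy from each class $\{\sigma g_j^a:a\in\mathbb Z_N\}$. There are $|\Omega|/N$ such classes.
3. The symbols $X_i^\sigma$ with $i\in Q_T$ and $\zeta_\sigma\ne\bot$.

Consider a copy with $\zeta_\sigma\ne\bot$. Its symbols in $\mathcal C\setminus A_T$ are determined by item 1 and (P3). Its symbols in $J$ are determined by item 2 and (P2). Its symbols in $Q_T$ are given in item 3. The decoder of Lemma 3 then produces its target, which proves the claim.

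Counting the possible values of these data and using $|Q_T|\le\omega$, we obtain
$$H(Y\mid Z=\zeta)\le H(Y)-mK+\Big(\frac{|J||\Omega|}N+\omega m\Big)\log q .$$
Average over $\zeta$, and use $H(Y)\le H(Z)+H(Y\mid Z)$ together with (7). Dividing by $|\Omega|$ gives (5).

**6) Summation.** The numbers $\pi_T$ were defined without reference to a coupling, so we may sum (5) over all $T$ with $\pi_T>0$. Jensen's inequality gives
$$\sum_{T:\pi_T>0}\pi_T\log\frac{e\,n_T}{\pi_T}\le\log\Big(e\sum_Tn_T\Big)\le\log(e\kappa N^\lambda).$$
Together with (4), this yields
$$K\le\log(e\kappa N^\lambda)+(\omega+\lambda\kappa/N)\log q ,$$
which is the stated bound. ∎

## Appendix B: Proof of Theorem 7

We use Sperner's lemma in the following form. Triangulate the simplex $\{y\in\mathbb R_{\ge0}^\nu:\sum_uy_u=1\}$, and give each vertex $y$ a label $u$ with $y_u>0$. Then some cell carries all $\nu$ labels.

Let $B=\{x\in[0,c]^\nu:\max_ux_u=c\}$, which is a union of $\nu$ facets of the cube. The standard unit-grid triangulation of the cube [16] restricts to a triangulation of $B$ with $\nu\cdot c^{\nu-1}(\nu-1)!$ cells. Each cell has integer vertices $x^1,\dots,x^\nu$, in which consecutive vertices differ by a unit vector. The radial projection $x\mapsto x/\sum_ux_u$ maps $B$ bijectively onto the simplex. It takes cells to simplices and preserves the set of positive coordinates. Sperner's lemma therefore applies to this triangulation of $B$.

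Apply Lemma 3 with $\mathcal C=[c]$. For an integer point $x\in B$, let $\mathbf S_x$ be the state in which the servers of $\mathcal C$ receiving version $u$ are $1,\dots,x_u$. In each such state, some version is received by all of $\mathcal C$.

Fix a message vector $W$. Label $x$ by the smallest $u$ such that $x_u>0$ and the decoder's output in $\mathbf S_x$ equals $W_u$. Such a $u$ exists by Lemma 3. Choose a cell $x^1,\dots,x^\nu$ that carries all labels.

Consecutive states of this cell differ at a single server. Only the at most $d$ servers that observe it can change their symbols. Record the cell, the labels of its vertices, the $c$ symbols of $\mathcal C$ in $\mathbf S_{x^1}$, and the new symbols of these observers at each of the $\nu-1$ steps.

This record determines the decoder's output in all $\nu$ states, and hence determines $W$. Counting the possible records gives
$$2^{\nu K}\le(\nu!)^2c^{\nu-1}q^{\,c+(\nu-1)d}\le(c\nu^2)^\nu\,q^{\,c+(\nu-1)d}.$$
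Taking logarithms completes the proof. ∎
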